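# A COMPLETE GRAPHICAL CRITERION FOR CAUSAL IMITATION WITH PERFECT RECALL IN GENERIC PARTIALLY LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A driver who misses a cue can often make up for it a moment later. Nonparametric criteria for causal imitation cannot credit an action for cancelling an earlier mistake. We study causal inverse reinforcement learning when any chosen set of arrows in the environment is known to be linear. The coefficients, the other mechanisms, the expert and the reward are all unknown. We assume real-valued variables, overlap, generic coefficients, and an imitator that recalls all earlier observations.

We give a polynomial-time graphical criterion, built from vertex-disjoint paths and confounded components, that is necessary and sufficient for guaranteed imitation. When it holds, a policy determined by the distribution of the demonstrations reproduces the expert's reward distribution, even if no policy scope is identifiable. When it fails, there is a model in which the expert earns almost 1 and every imitator earns almost 0. If the environment is entirely linear, with finite means, the same criterion decides whether an expert whose actions matter can always be outperformed under an unknown strictly concave reward.

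## 1 INTRODUCTION

Imitation learning replaces a reward signal by the demonstrations of an expert. *Behavioral cloning* (BC) fits the expert's decision rules (Pomerleau, 1989). *Inverse reinforcement learning* (IRL) seeks a policy that does well under every plausible reward (Syed & Schapire, 2008; Ho & Ermon, 2016). Both can fail when the expert responds to unobserved confounders (UCs).

Zhang et al. (2020) and Kumor et al. (2021) determined when a causal diagram guarantees that imitation is possible: it must admit a sequential π-backdoor. Ruan et al. (2023) formulated causal IRL as a game against all models compatible with the diagram and the data. They reduced this game to ordinary IRL for identifiable policy scopes, where knowledge of the reward may let the imitator outperform the expert. These results allow every mechanism of the environment to be arbitrary. In control problems we usually know more, for instance that forces add.

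Such knowledge can change the answer. Suppose a driver feels a gust $U$ that the camera does not record, and offsets it with the throttle $X_1$. The resulting deviation in speed is $Z$. The driver then applies the brake $X_2$, and the final deviation is $S$. Let

$$X_1\leftarrow -U+\epsilon_1,\quad Z\leftarrow X_1+U+\epsilon_2,\quad X_2\leftarrow\epsilon_3,\quad S\leftarrow Z+X_2+\epsilon_4,\quad Y\leftarrow -S^2,$$

with independent $U\sim N(0,1)$ and $\epsilon_i\sim N(0,\sigma^2)$. The expert earns $-4\sigma^2$, and BC earns $-2-4\sigma^2$. The arrows $X_1\to Z$ and $X_1\leftrightarrow Z$ rule out both a π-backdoor and an identifiable scope.

However, the imitator can sample a private demonstration $(X_1',Z',X_2')$, wait for the real $Z$, and play $X_2=X_2'-(Z-Z')$. Then $S$ has the expert's distribution, so the imitator matches the expert for every function $Y$ of $S$. Playing the average $X_2=-Z$ earns $-\sigma^2$. Neither policy needs the effect of $X_1$ on $Z$, which the data do not determine.

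In a general diagram, corrections compete for the same paths, disturb nonlinear mechanisms, and have effects that may themselves be confounded. We determine exactly when they suffice. Our contributions, for real-valued variables with overlap, generic coefficients and perfect recall, are as follows.

1. We give a necessary and sufficient criterion for guaranteed imitation in every diagram, with any set of linear arrows (Thm. 1). The case of no linear arrows is the problem solved by Kumor et al. (2021).
2. We show that identification is no additional obstacle. Whenever the diagram guarantees that an imitating policy exists, the demonstrations determine one (Lem. 2, Alg. 2).
3. We show how knowledge of the reward enters. In linear environments, concavity does not enlarge the class of imitable diagrams, but strict concavity yields a strict improvement within it (Thm. 2). Known linear reward features can enlarge the class (Cor. 1).

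Proofs are in Appendix A, and related work is discussed in Appendix B.

### 1.1 PRELIMINARIES

A causal diagram $\mathcal G$ has $n$ observed nodes $\mathbf O$, a subset $\mathbf X$ of actions, and a latent reward $Y$. Observed variables are real, and vectors are split into coordinates. Nodes are numbered in a temporal order compatible with the arrows, with $Y$ last. We identify a node with its number. We write $pa$ for parents and $An$ for ancestors, counting a node as its own ancestor. A *c-component* is a maximal set connected by bi-directed arrows.

In a structural causal model, each node $V$ is a measurable function of its parents and of exogenous variables $\mathbf U_V$. Exogenous variables are independent and take values in standard Borel spaces. Two nodes share one only if a bi-directed arrow joins them. The equations of $\mathbf X$ describe the expert, and $P(\mathbf O)$ is the distribution of its demonstrations.

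A *policy* $\pi$ chooses each action from all earlier observed values and from private random seeds. The intervention $\mathrm{do}(\pi)$ replaces the expert by $\pi$.

## 2 CAUSAL IRL IN PARTIALLY LINEAR MODELS

**Definition 1.** In a *partially linear diagram*, some arrows into observed non-action nodes are marked *linear*. All other arrows are *unrestricted*. Let $lin(V)$ and $non(V)$ be the corresponding parents of $V$. A model of the diagram has equations

$$V\leftarrow\sum_{Z\in lin(V)}b_{ZV}\,Z+e_V,\qquad e_V=f_V\big(non(V),\mathbf U_V\big).\tag{1}$$

We call $e_V$ the *input* of $V$. The input of an action is its value, whoever chooses it.

**Definition 2.** A model has *overlap* if the following holds for every observed $V$. Given any values of its parents and of its shared exogenous variables, $V$ falls in each set of positive Lebesgue measure with positive probability.

Private additive Gaussian noise gives overlap. Let $\mathscr M$ be the set of models with overlap that induce $P(\mathbf O)$. For rewards in $[0,1]$, the game of Ruan et al. (2023) becomes

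$$\nu^*=\inf_\pi\ \sup_{M\in\mathscr M}\ \mathbb E_M[Y]-\mathbb E_M[Y\mid \mathrm{do}(\pi)].\tag{2}$$

A *channel* is a directed path of linear arrows, possibly of length zero. The *gain* $g(V,W)$ is the sum, over channels from $V$ to $W$, of the products of their coefficients. Under the expert and under every policy,

$$W=\sum_V g(V,W)\,e_V.\tag{3}$$

Let $\rho(\mathbf A,\mathbf T)$ be the largest number of vertex-disjoint channels from $\mathbf A$ to $\mathbf T$. We call the coefficient vector $b$ *generic* if the matrix $(g(V,W))_{V\in\mathbf A,W\in\mathbf T}$ has rank $\rho(\mathbf A,\mathbf T)$ for all node sets $\mathbf A,\mathbf T$. Every $b$ outside the zero set of some nonzero polynomial is generic (Lindström, 1973; Sullivant et al., 2010). For generic $b$, a gain is nonzero whenever a channel exists.

### 2.1 THE CORRECTION CRITERION

Fix a set $\mathbf T$ of *targets*, the nodes that the imitator must get right. Let $\mathbf X_{>t}$ be the actions after time $t$.

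**Definition 3.** A node $V\le t$ is *locked at $t$* if

$$\rho(\mathbf X_{>t}\cup\{V\},\mathbf T)>\rho(\mathbf X_{>t},\mathbf T).$$

Let $\mathbf D_t$ be the set of ancestors of nodes locked at $t$. An *anchor* is a non-action node $W$ that is locked at its own time. Its c-component in the subgraph induced by $\mathbf D_W$ is denoted $\mathbf C(W)$.

Write $g_V=(g(V,W))_{W\in\mathbf T}$. For generic $b$,

$$V\text{ is locked at }t\iff g_V\notin\operatorname{span}\{g_X:X\in\mathbf X_{>t}\}.\tag{4}$$

In words, later actions can no longer cancel the effect of $V$ on the targets. By (4), a locked node stays locked when $t$ or $\mathbf T$ grows.

The imitator must accept the realized input of an anchor, and also the inputs confounded with it. We call these nodes *rigid*. Their unrestricted parents become new targets.

> **Algorithm 1: FINDRIGID**
> 1. Set $\mathbf R=\{Y\}$.
> 2. Set $\mathbf T=\{Y\}\cup non(\mathbf R)$.
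> 3. Set $\mathbf R$ to the union of $\mathbf C(W)$ over all anchors $W$ for $\mathbf T$.
> 4. If $\mathbf R$ contains an action, return FAIL.
> 5. If $\mathbf R$ changed, go to Step 2. Otherwise return the rigid set $\mathbf R$.

The node $Y$ is always an anchor, and $\mathbf R$ only grows. The algorithm therefore needs $O(n^3)$ maximum-flow computations. We say that $\mathcal G$ satisfies the *correction criterion* if it does not return FAIL.

**Theorem 1.** *Let $\mathcal G$ be a partially linear diagram and let $b$ be generic.*

*(a) Suppose $\mathcal G$ satisfies the correction criterion, and $P(\mathbf O)$ comes from a model with overlap and coefficients $b$. Then $\mathcal G$ and $P(\mathbf O)$ determine a policy $\pi$ such that*

$$P_M(Y\mid\mathrm{do}(\pi))=P_M(Y)\quad\text{for every }M\in\mathscr M.$$

*(b) Otherwise, for every $\varepsilon>0$ there is a model with overlap, coefficients $b$ and $Y\in\{0,1\}$ in which $\mathbb E[Y]\ge1-\varepsilon$, while $\mathbb E[Y\mid\mathrm{do}(\pi)]\le\varepsilon$ for every policy $\pi$.*

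Thus the supremum of $\nu^*$ over such distributions is either 0 or 1. Part (a) does not require the other models in $\mathscr M$ to be generic. Part (b) applies even to an imitator that knows the model and the reward.

Without linear arrows, the proof of (a) does not need overlap. By the theorem of Kumor et al. (2021), the criterion is then equivalent to the existence of a sequential π-backdoor.

### 2.2 IMITATION VIA A SHADOW DEMONSTRATION

Assume that the criterion holds, with final sets $\mathbf R$ and $\mathbf T$. By induction over the passes of Alg. 1, both lie in $An(Y)$, so $\mathbf D_Y=An(Y)$. We discard all other nodes and set any discarded actions to 0.

The *deadline* of $V$ is $d(V)=\min\{t:V\in\mathbf D_t\}$, so $d(V)\ge V$. Let $\prec$ order nodes by deadline, breaking ties by time. Let $pre(V)$ be the set of nodes $\prec V$. The order is topological because every $\mathbf D_t$ is closed under ancestors.

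Put $\mathbf N=\mathbf O\setminus\mathbf R$. An action is *pivotal* if it is locked at its own time. The other nodes of $\mathbf N$ are *loose*. Given kernels $\sigma_V(\cdot\mid pre(V))$, let $M_\sigma$ be the model that draws each $V\in\mathbf N$ from $\sigma_V$ with a fresh seed.

**Lemma 1.** *(a) If $\sigma_V=P(V\mid pre(V))$ for all $V\in\mathbf N$, then $(\mathbf O,Y)$ has the same distribution in $M_\sigma$ as in $M$. (b) If every $\sigma_V$ is $N(0,1)$, the distribution of $\mathbf O$ in $M_\sigma$ is the same for all $M\in\mathscr M$.*

The imitator cannot set all of $\mathbf N$. Instead it runs $M_\sigma$ as a *shadow*, and keeps the difference between reality and shadow in the space

$$\mathcal L=\Big\{\delta\in\mathbb R^{\mathbf O}:\ \delta_{non(V)}=0\ \text{ and }\ \delta_V=\sum_{Z\in lin(V)}b_{ZV}\delta_Z\ \text{ for all }V\in\mathbf R\setminus\{Y\}\Big\}.$$

The coefficients in this definition need not be identifiable, but the space is.

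**Lemma 2.** *All models in $\mathscr M$ have the same space $\mathcal L$.*

**Lemma 3.** *If $b$ is generic, then for every loose $V$ there is $\delta^V\in\mathcal L$ that equals 1 at $V$ and vanishes on $pre(V)\cup pa(Y)$.*

We take the vector of least norm, so $P(\mathbf O)$ determines it.

> **Algorithm 2: SHADOW**
>
> Play 0 at every loose action. Start with $\delta=0$ and process the observed nodes in the order $\prec$, advancing whenever a pivotal action must be chosen.
> 1. If $V$ is rigid, set $V'=V-\delta_V$.
> 2. If $V$ is loose, draw $V'\sim P(V\mid pre(V)')$ and add $(V-V'-\delta_V)\,\delta^V$ to $\delta$.
> 3. If $V$ is pivotal, draw $V'\sim P(V\mid pre(V)')$ and play $V=V'+\delta_V$.

Primes denote shadow values. This is a valid policy: a pivotal action $X$ has deadline $X$, so every node $\prec X$ has been observed when $X$ is chosen. The algorithm uses only cloned conditional distributions and linear algebra.

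## 3 CAUSAL IMITATION WITH REWARD KNOWLEDGE

Call the environment *linear* if every arrow into an observed non-action node is linear. The expert and the noise distributions remain arbitrary. Call the reward *concave* if $f_Y$ is concave in $pa(Y)$ for every value of $\mathbf U_Y$, and define strict concavity likewise.

**Theorem 2.** *Let the environment be linear, let $b$ be generic, and let some action be an ancestor of $Y$.*

*(a) Suppose the correction criterion holds, and $P(\mathbf O)$ has finite means and comes from a model with overlap and coefficients $b$. Then $\mathcal G$ and $P(\mathbf O)$ determine a policy $\bar\pi$ with $\mathbb E_M[Y\mid\mathrm{do}(\bar\pi)]\ge\mathbb E_M[Y]$ for every $M\in\mathscr M$ with a concave reward and $\mathbb E_M|Y|<\infty$. The inequality is strict if the reward is strictly concave.*

*(b) Otherwise, for every $\varepsilon>0$ there is a model with overlap, coefficients $b$, Gaussian noise, a linear expert and a concave quadratic reward in which $\mathbb E[Y]\ge-\varepsilon$, while $\mathbb E[Y\mid\mathrm{do}(\pi)]\le-1/n$ for every policy $\pi$.*

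IRL also often assumes known features. Suppose the reward is an arbitrary function of $\mathbf U_Y$ and of given linear combinations $\Phi_1,\dots,\Phi_r$ of observed variables. Insert the $\Phi_i$ just before $Y$ as noiseless nodes with linear incoming arrows, and make them the only parents of $Y$.

**Corollary 1.** *In any partially linear diagram, suppose $b$ and the feature weights are jointly generic for the enlarged diagram. Then Thm. 1 holds for this class of rewards, with the criterion applied to the enlarged diagram and overlap required only of the original nodes.*

## 4 EXAMPLES

**Highway driving.** In the example of Sec. 1, mark only $Z\to S$ and $X_2\to S$ as linear. The anchors are $S$ and $Y$, and the criterion holds. Now replace $S$ by two coordinates, each linear in $Z$ and $X_2$. There are two disjoint channels from $\{Z,X_2\}$ but only one from $X_2$. Hence $Z$ is an anchor and $X_1\in\mathbf C(Z)$, so the criterion fails. A further action after $Z$, with a linear arrow into either coordinate, restores it.

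**A linear sensor.** Take the order $X_1,Z,W,X_2,Y$, with $X_1\leftrightarrow Z\to W\to X_2\to Y$, $X_1\to Y$ and $W\leftrightarrow Y$ (Kumor et al., 2021, Fig. 2d). The first pass makes $W$ rigid. If $Z\to W$ is unrestricted, $Z$ becomes a target and the second pass fails. If that one arrow is linear, the criterion holds.

**Long horizons.** For $t=1,\dots,H$, let $S_{t+1}\in\mathbb R^d$ be linear in all coordinates of $S_t$ and $X_t\in\mathbb R^p$. Let $pa(Y)=S_{H+1}$ and $k=\lceil d/p\rceil\le H$. The last $k$ action vectors have $d$ disjoint channels to $S_{H+1}$, so no node before them is an anchor. The criterion therefore holds if the last $k$ states and $Y$ share UCs only among themselves. Confounding among all other nodes may be arbitrary, however large $H$ is.

**Reward features.** Take the order $X_1,Z,X_2,Y$, with $X_1\leftrightarrow Z$ and all three nodes parents of $Y$. The criterion fails. It holds if the reward is known to depend on them only through $X_1+X_2$ and $Z$.

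## 5 CONCLUSION

Under overlap, generic coefficients and perfect recall, one flow criterion decides whether a partially linear diagram guarantees imitation. Whenever it does, the demonstrations determine an imitating policy.

The guarantee is uniform over models, so a particular distribution may be imitable in a diagram that fails the criterion. The results concern population distributions and unbounded actions. The counterexamples of Thm. 1(b) use discontinuous mechanisms, whereas those of Thm. 2(b) are linear and Gaussian. Restricted policy scopes and smoothness constraints on the nonlinear mechanisms remain to be studied.

## A PROOFS

### A.1 SUFFICIENCY

**Proof of Lemma 1.** Fix $V\in\mathbf R$, possibly $Y$, and let $\mathbf K$ be its c-component in the subgraph on $pre(V)\cup\{V\}$. We have $V\in\mathbf C(W)$ for some anchor $W$. The nodes $\preceq W$ are exactly $\mathbf D_W$. Hence $\mathbf K\subseteq\mathbf C(W)\subseteq\mathbf R$.

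Let $\mathbf U_1$ be the exogenous variables entering $\mathbf K$. Let $\mathbf U_2$ be those entering $pre(V)\setminus\mathbf K$, together with the seeds. These two groups are independent.

Reveal the nodes of $pre(V)$ in the order $\prec$. Each is a function of the nodes already revealed and of only one group. By induction, the groups remain independent given the revealed values. Revealing a node outside $\mathbf K$ thus leaves the conditional distribution of $\mathbf U_1$ unchanged. Revealing a node of $\mathbf K$ updates it by disintegration along that node's equation. Fix a version of each update that is measurable in the revealed values, which is possible for kernels on standard Borel spaces (Kallenberg, 2017, Ch. 1).

These updates involve only the equations of $\mathbf K$, which $M$ and all $M_\sigma$ share. So a single kernel $\kappa_V$ is a conditional distribution of $V$ given $pre(V)$ in all of these models. Part (a) follows by induction along $\prec$.

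For (b), let $P^0$ be the distribution of $\mathbf O$ in $M_\sigma$. Condition on all shared exogenous variables. Rigid nodes have the same kernels in $M_\sigma$ and $M$. By overlap, the Gaussian kernel of a node of $\mathbf N$ is absolutely continuous with respect to its kernel in $M$. Hence $P^0\ll P$. Any version of $P(V\mid pre(V))$ therefore equals $\kappa_V$ almost surely under $P^0$. So $P^0$ is obtained by composing these conditionals with the Gaussian kernels, and it depends only on $P(\mathbf O)$. ∎

**Proof of Lemma 2.** Let $V(z)$ be the value of $V$ under $\mathrm{do}(\mathbf N=z)$. In the model of Lem. 1(b), $\mathbf N$ is Gaussian and independent of the exogenous variables. Thus, for $M,\tilde M\in\mathscr M$ and Lebesgue-almost every $z$, the distribution of $V(z)$ is the same in both models.

Let $\delta\in\mathcal L(M)$. The constraints $\delta_{non(V)}=0$ do not depend on the model. We check the linear equations of $\tilde M$ by induction along $\prec$. Suppose they hold at all rigid nodes preceding a rigid $V\ne Y$.

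Move $z$ to $z+\delta_{\mathbf N}$, keeping the exogenous variables fixed. By (1), in both models every $Z\prec V$ moves by $\delta_Z$, and the input of $V$ does not change. So $V$ moves by $\delta_V$ in $M$, and by $\sum_Z\tilde b_{ZV}\delta_Z$ in $\tilde M$.

Choose $z$ such that the two models agree at both $z$ and $z+\delta_{\mathbf N}$. Distinct translates of a probability distribution on $\mathbb R$ are distinct, so the two shifts are equal. Hence $\mathcal L(M)\subseteq\mathcal L(\tilde M)$, and symmetry gives equality. ∎

**Proof of Lemma 3.** A loose node $V$ is not locked at its own time, since it would then be an anchor or a pivotal action. Its other descendants come later, so $d(V)>V$. Moreover, $V$ is not locked at $d(V)-1$. By (4),

$$g_V=\sum_{X\ge d(V)}c_X\,g_X .$$

Only pivotal actions are needed in the sum, because the vector of any other action lies in the span of later ones. Put

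$$\delta^V_W=g(V,W)-\sum_Xc_X\,g(X,W).$$

This vector vanishes on $non(\mathbf R)$, which includes $pa(Y)$. The function $g(A,\cdot)$ satisfies the homogeneous linear equation at every node other than $A$. Neither $V$ nor any action is rigid, so $\delta^V\in\mathcal L$.

Each $X$ in the sum has $d(X)=X\ge d(V)>V$, so $V\prec X$. Since $\prec$ is topological, $\delta^V$ vanishes on $pre(V)$ and equals 1 at $V$. ∎

**Proof of Theorem 1(a).** By Lems. 2 and 3, Alg. 2 is determined by $\mathcal G$ and $P(\mathbf O)$. Run it in any $M\in\mathscr M$, and for the analysis let it process every observed node.

Just after $V$ is processed, $\delta_V=V-V'$. Later updates do not change this coordinate. The final difference $\delta=\mathbf O-\mathbf O'$ is a linear combination of the $\delta^V$, so it lies in $\mathcal L$ and vanishes on $pa(Y)$.

Subtract the equations defining $\mathcal L$ from (1). The shadow values then satisfy the equation of every rigid observed node, with the real exogenous variables. Also $Y=f_Y(pa(Y)',\mathbf U_Y)$. The shadow values of $\mathbf N$ are drawn from $\sigma_V=P(V\mid pre(V))$ with fresh seeds. Thus $(\mathbf O',Y)$ is the solution of $M_\sigma$, and Lem. 1(a) applies. ∎

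### A.2 NECESSITY

**Lemma 4.** *If $E$ has a channel to a node $B$ locked at $t$, then $E$ is locked at $t$.*

*Proof.* A maximum system of disjoint channels from $\mathbf X_{>t}\cup\{B\}$ must use $B$ as a source. Prepend the channel from $E$. The added nodes come before $B$, and all nodes of the system are at or after $B$. So the channels stay disjoint. ∎

In the constructions below, $e_Y$ denotes an auxiliary number computed from $pa(Y)$ and $\mathbf U_Y$. As a target, $Y$ stands for this number, so (3) still holds. The reward itself is specified separately.

**Proof of Theorem 1(b).** The idea is to make the rigid nodes report their unrestricted parents to $Y$. The reports are authenticated by keys that are revealed too late for the imitator to use.

*Step 1: Stages.* List as $V_1,\dots,V_{m-1}$ the observed nodes with unrestricted parents that became rigid before the failing pass, in order of entry. Let $V_0=Y$, and let $V_m$ be an action found in the failing pass. Then $m\le n$. For each stage $j\ge1$, the pass in which $V_j$ entered supplies:

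- a target set $\mathbf T_j\subseteq\{Y\}\cup non(\{V_0,\dots,V_{j-1}\})$;
- an anchor $W$ for $\mathbf T_j$;
- a path $V_j=A_0\leftrightarrow\dots\leftrightarrow A_\ell=W$ inside $\mathbf D_W$.

We suppress the index $j$ on $W$ and on the path. For $j=m$ we have $\ell\ge1$.

*Step 2: Slots.* Let $\mathbb K$ be the countable field generated by $b$. Choose reals $s_1,s_2,\dots$ that are linearly independent over $\mathbb K$, and let $\mathbb H$ be their $\mathbb K$-span. For $z\in\mathbb H$, let $[z]_c$ be the coefficient of $s_c$. Put $[z]_c=0$ otherwise. These functions are measurable because $\mathbb H$ is countable.

A node *writes* $x\in\mathbb K$ in slot $c$ by including the term $xs_c$ in its input. Inputs consist only of such terms, and each slot has one writer. If $E$ writes $x$ in slot $c$, then under the expert (3) gives $[Z]_c=g(E,Z)\,x$.

*Step 3: Sending a number.* At stage $j$, a node $A\in\mathbf D_W$ *sends* an integer $x$ as follows. Choose a directed path from $A$ to a node locked at $W$, taking the trivial path if $A=W$. The node $A$ writes $x$ in a new slot. At each unrestricted arrow $Z\to V$ of the path, $V$ reads the current slot from $Z$, divides by the nonzero gain from its writer, and writes the result in a new slot.

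Let $E$ be the last writer and $c$ its slot. By Lem. 4, $E$ is locked at $W$. By (4), there is $\phi\in\mathbb K^{\mathbf T_j}$ with $\phi\cdot g_E=1$ and $\phi\cdot g_X=0$ for all actions $X>W$. The *received number* is $\sum_{Z\in\mathbf T_j}\phi_Z[Z]_c$. Under the expert it equals $x$.

Under any policy, the inputs of non-actions lie in $\mathbb H$. If all targets also lie in $\mathbb H$, then by (3) the received number equals

$$\Big[\sum_{X<W}(\phi\cdot g_X)\,X\Big]_c+\mathbb 1\{E\notin\mathbf X\}\,[e_E]_c.\tag{5}$$

No action after $W$ appears in this expression.

*Step 4: Tests.* Build the stages in the order $j=m,\dots,1$. Set $\mu_m=r_m=1$.

For $j<m$, consider the contents, in the nodes $non(V_j)$, of all slots of stages $j+1,\dots,m$. Under the expert this list takes finitely many values, which we number $1,\dots,r_j$. The *report* $\mu_j$ is the number of the actual list. It is 0 if the list has no number or if some node of $non(V_j)$ lies outside $\mathbb H$.

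Fix an integer $q\ge2$. For stage $j$, let the UC on $A_{i-1}\leftrightarrow A_i$ carry a uniformly random function

$$k_i:\{0,\dots,r_j\}\to\{0,\dots,q-1\}.$$

If $\ell=0$, both $k_1$ and $k_\ell$ denote one such function, private to $V_j$. All these keys, across all stages, are independent. The nodes send the following numbers:

- $A_0$ sends $\mu_j$ and the tag $\tau=k_1(\mu_j)$.
- For $0<i<\ell$, the node $A_i$ sends every entry of $\Delta_i=k_i-k_{i+1}\bmod q$.
- $W$ sends every entry of $k_\ell$.

This respects (1), since inputs use only exogenous variables and unrestricted parents. With hats denoting received numbers, *test $j$* requires

$$\hat\mu_j\in\{1,\dots,r_j\}\quad\text{and}\quad\hat\tau-\sum_{0<i<\ell}\hat\Delta_i(\hat\mu_j)-\hat k_\ell(\hat\mu_j)\in q\mathbb Z.\tag{6}$$

The reward is 1 if all parents of $Y$ lie in $\mathbb H$ and tests $1,\dots,m$ pass. Otherwise it is 0. For test $j$, the reward function reads the slots of the targets from $pa(Y)$, from $e_Y$, and from the accepted reports $\hat\mu_1,\dots,\hat\mu_{j-1}$. Step 1 shows that these cover $\mathbf T_j$. The expert always earns 1.

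*Step 5: Every policy fails.* Call a test *ideal* when its received numbers are replaced by (5). Suppose the reward is 1. Let $j<m$ be the first stage with $\hat\mu_j\ne\mu_j$, or let $j=m$ if there is none. All earlier reports are correct and nonzero. So the targets of stage $j$ lie in $\mathbb H$ and are read correctly, and test $j$ coincides with its ideal version.

Fix $j<m$. Condition on the seeds, on the differences $\Delta_i$ of this stage, and on all keys of other stages. Then $k_\ell$ is uniform and differs from $k_1$ by a known function modulo $q$. The nodes before $V_j$ are determined, and hence so is $\mu_j$.

Condition further on $k_1(\mu_j)$. Now all nodes before $W$ are determined. By (5), so are $\hat\mu_j$, $\hat\tau$, all $\hat\Delta_i$, and all offsets $\hat k_\ell(\mu)-k_\ell(\mu)$. For each $\mu\ne\mu_j$, the entry $k_\ell(\mu)$ is still uniform. Therefore the ideal test passes with $\hat\mu_j\ne\mu_j$ with probability at most $1/q$.

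For $j=m$, the node $A_0$ is an action, so the true tag is never written. The first conditioning already determines all nodes before $W$, and $k_\ell(1)$ is uniform. The ideal test passes with probability at most $1/q$. A union bound gives $\mathbb E[Y\mid\mathrm{do}(\pi)]\le n/q$.

*Step 6: Overlap.* Independently at each observed node, replace the input with probability $\eta$ by a private standard Gaussian. The resulting model has overlap. By coupling, the expected reward of the expert and of each policy changes by at most $n\eta$. Take $q$ large and $\eta$ small. ∎

### A.3 REWARD KNOWLEDGE

**Proof of Theorem 2(a).** In a linear environment, $\mathcal L=\{\delta:\delta_{\mathbf R\setminus\{Y\}}=\Gamma\delta_{\mathbf N}\}$ for a matrix $\Gamma$. By Lem. 2, this matrix is common to all of $\mathscr M$. Whatever the values of $\mathbf N$, the rigid observed nodes equal $\Gamma\mathbf N+\zeta$, where $\zeta$ depends only on the exogenous variables $\mathbf U$. Row $V$ of $\Gamma$ involves only ancestors of $V$. So the imitator knows $\zeta_V$ once it has observed $V$.

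In Alg. 2, the shadow value of $V\in\mathbf N$ is thus a known function of the seeds and of the $\zeta_W$ with $W\prec V$. Let $\bar V$ be its integral over the seeds. This is almost surely finite by Lem. 1(a). Define $\bar\pi$ by using $\bar V$ in place of each draw in Alg. 2.

As in the proof of Thm. 1(a), the new shadow satisfies the rigid equations and agrees with reality on $pa(Y)$. By linearity it equals $\mathbb E[\mathbf O'\mid\mathbf U]$, where $\mathbf O'$ is the old shadow. Jensen's inequality and Lem. 1(a) give

$$\mathbb E[Y\mid\mathrm{do}(\bar\pi)]=\mathbb E\,f_Y\big(\mathbb E[pa(Y)'\mid\mathbf U],\mathbf U_Y\big)\ \ge\ \mathbb E\,f_Y\big(pa(Y)',\mathbf U_Y\big)=\mathbb E[Y].$$

For strictness, let $V$ be the $\prec$-last node of $\mathbf N$. It exists because $\mathbf N$ contains an action. All proper descendants of $V$ are rigid, so $V$ has a channel to a parent of $Y$.

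Given $\mathbf U$ and the other seeds, $pa(Y)'$ is an affine function of $V'$. Its slope is determined by $\Gamma$ and is nonzero because $b$ is generic. By overlap, $P(V\mid pre(V))$ is almost surely not a point mass. Hence $pa(Y)'$ is not a function of $\mathbf U$, and Jensen's inequality is strict for a strictly concave reward. ∎

**Proof of Theorem 2(b).** The targets are always $\{Y\}\cup pa(Y)$. Since Alg. 1 fails, there are an anchor $W$ and a path $A_0\leftrightarrow\dots\leftrightarrow A_\ell=W$ in $\mathbf D_W$ on which only $A_0$ is an action.

Write $\gamma_V=\phi\cdot g_V$. By (4), we can choose $\phi$ so that $\gamma_X=0$ for all actions $X>W$, and $\gamma_V\ne0$ for all $V$ locked at $W$. Let the reward be $-\Lambda^2$, where

$$\Lambda=\sum_{Z\in\mathbf T}\phi_ZZ=\sum_V\gamma_Ve_V .$$

Give each non-action node a noise input $e_V=\xi_V$, and let the expert play $X=\sum_{Z\in pa(X)}a_{ZX}Z+\xi_X$. Under the expert, $\Lambda=\sum_Vh_V(a)\xi_V$, with

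$$h_V(a)=\gamma_V+\sum g(V,Z_1)\,a_{Z_1X_1}\,g(X_1,Z_2)\cdots a_{Z_kX_k}\,\gamma_{X_k}.$$

The sum runs over nonempty sequences of arrows $Z_i\to X_i$ into actions, ordered in time. Different sequences give different monomials in $a$.

We have $h_W=\gamma_W\ne0$. Each other $A_i$ has a directed path to an observed node locked at $W$; if the locked descendant is $Y$, stop at its parent. By Lem. 4, the last action on that path is locked, or $A_i$ itself is locked if the path enters no action. The corresponding monomial therefore has a nonzero coefficient. Choose $a$ so that every $h_i=h_{A_i}(a)$ is nonzero.

Put independent standard Gaussians $u_1,\dots,u_\ell$ on the bi-directed arrows of the path, and set

$$\xi_{A_0}=\frac{u_1}{h_0},\qquad \xi_{A_i}=\frac{u_{i+1}-u_i}{h_i}\quad(0<i<\ell),\qquad \xi_W=-\frac{u_\ell}{h_\ell}.$$

Set all other $\xi_V$ to 0. Then add private $N(0,\eta^2)$ noise at every observed node, which gives overlap. Under the expert the $u_i$ cancel, so $\mathbb E\Lambda^2=O(\eta^2)$.

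Under a policy, condition on the seeds, the private noises and the differences $u_{i+1}-u_i$. This determines every action before $W$, and later actions have $\gamma_X=0$. Thus $\Lambda$ is a determined quantity minus $u_\ell$. The conditional variance of $u_\ell$ is $1/\ell$, so $\mathbb E\Lambda^2\ge1/\ell\ge1/n$. Take $\eta$ small. ∎

**Proof of Corollary 1.** The features can be computed from the demonstrations. Each is a target that comes after the last action, so it is an anchor and is rigid. The proof of Thm. 1(a) uses overlap only on $\mathbf N$, so it applies unchanged.

In the proof of Thm. 1(b), every writer has a bi-directed arrow or an unrestricted parent. Features have neither, so their inputs are 0. We leave them out of Step 6. ∎

## B RELATED WORK AND CONTRIBUTIONS

**Causal imitation.** The closest result is the complete nonparametric criterion of Kumor et al. (2021), which extends Zhang et al. (2020). There, a later action may shield the reward by ignoring an earlier mistake. Cancelling a mistake requires parametric knowledge, and Thm. 1 determines what linearity buys. The game (2), and the aim of outperforming a confounded expert through reward knowledge, are due to Ruan et al. (2023).

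Other work adds context-specific independences (Jamshidi et al., 2023), uses partial identification (Ruan et al., 2024), or scales π-backdoor adjustment to continuous control (Tagor et al., 2026). Etesami & Geiger (2020) and Swamy et al. (2022) exploit linear or additive structure in particular diagrams. We know of no earlier complete criterion for linear or partially linear diagrams.

**Linear systems.** Disjoint-path conditions for rejecting disturbances are classical in structured control (Commault et al., 1991; Dion et al., 2003), and (4) is a condition of that kind. That theory designs a controller from the system's coefficients and has no confounded demonstrator. Flow criteria also give sufficient conditions for identifying coefficients in linear structural equation models (Foygel et al., 2012). Lem. 2 avoids that problem by identifying only a subspace. The quantities $\zeta$ are the purified outputs of Ben-Tal et al. (2006).

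**Proof techniques.** Lem. 1 is a form of the c-component factorization of Tian & Pearl (2002). The averaging in Thm. 2(a) is the Rao–Blackwell argument. The lower bound builds on the parity chains of Kumor et al. (2021). It combines them with one-time authentication (Wegman & Carter, 1981) and with the use of linearly independent reals to carry several signals in one number (Motahari et al., 2014).
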